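\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\Sph}{\mathbb S}
\newcommand{\DD}{\mathbb D}
\newcommand{\BB}{\mathsf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\bxi}{\boldsymbol\xi}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\res}{res}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Conf}{\mathrm{Conf}}

\title{The asymptotically optimal length of invertible descriptors\\ of asymmetric atomic environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
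An atom with $N$ identical neighbours has $3N-3$ internal degrees of freedom. We determine, to leading order in $N$, how many features a descriptor that is invariant under rotations, reflections and permutations needs in order to be invertible at every environment without symmetry. The answer is $23N/4$ for even $N$ and $11N/2$ for odd $N$, and it is the same for local and for global invertibility. With any smaller constant and $N$ large, every continuous descriptor fails to be locally injective at some asymmetric environment. Conversely, two features more than these numbers suffice for a smooth descriptor that distinguishes all asymmetric environments and has a Jacobian of rank $3N-3$ at each of them. On any compact set of asymmetric environments, the features can be polynomials with condition number arbitrarily close to one. The constants are set by the number of perpendicular mirror planes that an environment can have. The proofs use stable homotopy theory, and do not give formulas for the optimal features.
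\end{abstract}

\section*{Keywords}
Structural descriptors, local invertibility, point groups, embedding dimension

\section*{Plain language summary}
Machine-learning models of matter describe the surroundings of each atom by a list of numbers that ignores orientation and the labelling of the atoms. Such a list can have blind spots: structures near which it does not register every small deformation. Some are to be expected at symmetric structures. We find how long the list must be, when there are many atoms, to have no blind spot anywhere else. It must be almost twice as long as the list of atomic coordinates, however it is computed.

\section*{Introduction}

Many machine-learning models of materials begin by converting the environment of an atom into a vector $\bxi$ of invariant features \cite{musil}. Pozdnyakov, Zhang, Ortner, Cs\'anyi and Ceriotti \cite{source} asked when this vector is a coordinate system. They observed that smooth invariant features must lose sensitivity at symmetric structures, and called a loss of sensitivity elsewhere \emph{spurious}. They traced spurious singularities to two causes, the incompleteness of low-order density correlations \cite{incomplete} and the truncation of the basis. They left open how symmetry affects the topology of the structure-feature mapping.

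Later work has found degenerate structures at high correlation order \cite{domina}, and has determined the order of magnitude of the polynomial degree needed for completeness \cite{hordan}. For the \emph{number} of features, the published bounds that we know of differ by a factor of two. Counting degrees of freedom shows that $3N-3$ are necessary, and this is the benchmark used in studies of compact descriptors \cite{nigam}. General position shows that about $6N$ suffice, by Whitney's embedding theorem or by its algebraic analogues, which also cover symmetric structures \cite{dym,maennel}.

Here we close this gap, to leading order, for asymmetric environments. Neither bound is sharp. The lower bound identifies a third cause of spurious singularities. Environments close to those with several mirror planes form families that do not fit, even locally, into a feature space of low dimension. This applies equally to density correlations, sorted overlap spectra and the invariant output of a neural network. The upper bound shows that these families are, to leading order, the only obstruction, even to global invertibility.

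Non-embedding theorems have been used to count measurements in quantum tomography \cite{hmw}. The mod~2 part of our argument is related to Borsuk--Ulam theorems for products of spheres \cite{crabb}, and to the use of configuration spaces in \cite{cohenhandel}. Proposition~\ref{prop:bu} is modelled on Davis's non-immersion theorem for projective spaces \cite{davis}. The upper bound uses the relation between homological stability and bar constructions \cite{gkrw}, and reductions to elementary abelian groups that come from work on the Segal conjecture \cite{carlsson,feshbach}.

\section{Theory}

\subsection{Environments and descriptors}

An \emph{environment} is a set of $N\ge3$ distinct points of $\R^3\setminus\{0\}$, with the central atom at the origin. Environments form a manifold $X$ of dimension $3N$. One is \emph{asymmetric} if no element of $O(3)$ other than the identity preserves it. Asymmetric environments modulo $O(3)$ form a manifold $M_N$ of dimension $n=3N-3$.

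A \emph{descriptor with $m$ features} is a continuous $O(3)$-invariant map $\bxi:X\to\R^m$. It is \emph{locally invertible} at a point of $M_N$ if it is injective on a neighbourhood of that point in $M_N$. If a $C^1$ descriptor is not locally invertible at such a point, its Jacobian there has rank less than $n$. This is a spurious singularity in the sense of Ref.~\cite{source}.

\subsection{The cost of local and of global invertibility}

\begin{theorem}\label{thm:main}
Let $\kappa_N=23/4$ for even $N$ and $\kappa_N=11/2$ for odd $N$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and all sufficiently large $N$, every descriptor with at most $(\kappa_N-\epsilon)N$ features fails to be locally invertible at some asymmetric environment.
\item[(b)] For every $N\ge3$ there is a smooth descriptor with $\lfloor\kappa_NN\rfloor+2$ features that is injective on $M_N$ and whose Jacobian has rank $3N-3$ at every asymmetric environment.
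\item[(c)] For every $N\ge 3$, every compact $K\subset M_N$ and every $\epsilon>0$ there is a polynomial descriptor with $\lfloor\kappa_NN\rfloor+1$ features that is injective on $K$ and whose Jacobian has $3N-3$ singular values in $[1-\epsilon,1+\epsilon]$ throughout $K$.
\end{enumerate}
\end{theorem}

The three remaining singular values in (c) are the zeros due to rotations. We prove (a) in Section~\ref{sec:lower}, and (b) and (c) in Section~\ref{sec:upper}.

\subsection{An example: a centre of inversion}

Let $N\ge6$ be even, and take an environment whose point group is exactly $\{\pm1\}$. It has $d=3N/2$ independent displacements that break the symmetry, and opposite displacements of this kind give congruent structures. The nearby part of $M_N$ is therefore $\mathbb{RP}^{d-1}\times\R^{n-d+1}$. Its normal Stiefel--Whitney class $(1+x)^{-d}$ is non-zero in degree $2^{\lceil\log_2d\rceil}-d$. So a $C^1$ descriptor without spurious singularities needs at least
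\[
n+2^{\lceil\log_2d\rceil}-d
\]
features. This gives $22$ instead of $15$ for $N=6$, and $47$ instead of $33$ for $N=12$. With fewer features, spurious singularities occur arbitrarily close to the regular octahedron and to the first shell of an fcc crystal, respectively.

To reach $\kappa_N$ we use a larger symmetry group, and let the symmetric structure itself vary.

\subsection{Mirror groups}\label{sec:mirror}

Put $r=3$ for even $N$ and $r=2$ for odd $N$, so that
\[
\kappa:=\kappa_N=6-2^{1-r}.
\]
Let $H$ be generated by the sign changes of the first $r$ Cartesian coordinates. Thus $H$ is $D_{2h}$ or $C_{2v}$. Every elementary abelian $2$-subgroup of $O(3)$ is diagonalizable, and if it preserves an environment with odd $N$ then it fixes a neighbour. Hence an elementary abelian $2$-group that preserves an environment has rank at most $r$, and it is conjugate to $H$ if the rank is $r$.

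A union of $k$ free $H$-orbits is specified by $k$ points in the chamber $x_1,\dots,x_r>0$, which is diffeomorphic to $\R^3$. Let $\Conf_k$ be the space of $k$ distinct ordered points of $\R^3$, and let $Z_k=\Conf_k/S_k$. Let $\zeta=\zeta_k$ be the vector bundle on $Z_k$ associated with the permutation representation $\R^k$. The displacements of the $2^rk$ atoms form the bundle $3\zeta\otimes\rho_H$, where $\rho_H$ is the regular representation.

Since we shall compare two environments, we set $E=H\times C_2$ and write $L$ for the sign character of the second factor. Let $\bar\rho_H$ and $\bar\rho$ be the sums of the non-trivial real characters of $H$ and of $E$. Both halves of the proof concern the $E$-bundle
\begin{equation}\label{eq:eta}
\eta_k=3\zeta\otimes\bar\rho=(3\zeta\otimes\bar\rho_H)\oplus(3\zeta\otimes\rho_H\otimes L).
\end{equation}
The first summand breaks the mirror symmetry. The second is the difference between the two environments.

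\subsection{Topological conventions}\label{sec:conv}

Spectra are localized at $2$ unless stated otherwise. We write $\Sph$ for the sphere spectrum, $\DD$ for duality, $Z^\eta$ for a Thom spectrum and $a_U:S^0\to S^U$ for the inclusion of the origin of a representation. A spectrum is \emph{$d$-connective} if $\pi_i=0$ for $i<d$. A \emph{Borel} $E$-spectrum is a spectrum with an action of $E$. Taking its homotopy orbits preserves connectivity. The configuration spaces below are semialgebraic, and so have the equivariant homotopy types of finite complexes.

If a finite group $P$ acts freely on a finite complex $Y$, the map $a_U$ defines the stable cohomotopy Euler class
\begin{equation}\label{eq:euler}
\gamma(U)\in\pi_0(\DD Y_+\wedge S^U)^{hP}\cong\pi_0(\DD Y_+\wedge S^U)_{hP}.
\end{equation}
It is natural in $Y$, and vanishes if there is an equivariant map $Y\to U\setminus\{0\}$.

Let $\eta$ be an $E$-bundle without invariant vectors over a finite complex $Z$ with trivial action. Embedding its fibres in $j\bar\rho$, for large $j$, gives a map
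\[
\phi:Z^\eta\longrightarrow S^{j\bar\rho}.
\]
The geometric fixed points of a genuine $E$-spectrum satisfy $\pi_0\Phi^E\cX=\operatorname{colim}_j[S^{-j\bar\rho},\cX]^E$. So, up to increasing $j$, the map $\phi$ is the only genuine stable map that induces the collapse $Z_+\to S^0$ on geometric fixed points. The dual $\DD\phi$ is characterized in the same way by inducing the unit $\Sph\to\DD Z_+$.

\section{Singularities forced by mirror planes}\label{sec:lower}

\subsection{From a descriptor to an Euler class}

Choose a basis $\chi_1,\dots,\chi_r$ of the character group of $H$, written additively, and put $\chi_{r+1}=L$. Let $K_i$ be the span of $\chi_1,\dots,\chi_i$. For $\eta$ as above, let $\eta^{(i)}$ be the summand with characters in $\chi_i+K_{i-1}$. Form the fibre product of sphere bundles
\[
Q(\eta)=S(\eta^{(1)})\times_Z\dots\times_ZS(\eta^{(r+1)}).
\]
The action of $E$ on it is free: an element $g\ne1$ acts antipodally on the $i$th factor if $\chi_i$ is the first basis character that is non-trivial on $g$.

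\begin{lemma}\label{lem:test}
Let $N\ge2^rk+6$. If a descriptor with $m$ features is locally invertible on all of $M_N$, then $\gamma(mL)=0$ on $Q(\eta_k)$.
\end{lemma}

\begin{proof}
Place $N-2^rk$ atoms on the coordinate axes, outside the unit ball, so that they have point group exactly $H$. For even $N$, use opposite pairs on all three axes. For odd $N$, use one pair on each of the first two axes and put the other atoms on the positive third axis. Give different orbits different radii. Call these atoms the frame.

Identify $\R^3$ with the part of the chamber inside the unit ball, and restrict to a compact deformation retract of $Z_k$. A point of $Q(\eta_k)$ is a tuple $(\mathbf b,u_1,\dots,u_r,w)$. By \eqref{eq:eta}, $u=\sum u_i$ and $w$ are displacements of the atoms $H\mathbf b$. Let $A(\mathbf b,u)$ consist of the frame and the displaced atoms.

For small displacements, a congruence between two environments with the same $\mathbf b$ preserves the frame. It therefore lies in $H$, and carries one displacement to the other. Since $u$ has trivial stabilizer in $H$, the environments $A(\mathbf b,\delta u)$ are asymmetric for a small fixed $\delta>0$. For $0<\delta'\ll\delta$, the two environments $A(\mathbf b,\delta u\pm\delta'w)$ are not congruent. By compactness and local invertibility, one $\delta'$ can be chosen so that
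\[
\bxi\bigl(A(\mathbf b,\delta u+\delta'w)\bigr)-\bxi\bigl(A(\mathbf b,\delta u-\delta'w)\bigr)
\]
is nowhere zero. This expression is $H$-invariant and odd in $w$.
\end{proof}

\subsection{A fixed symmetric structure}

We first treat the case in which the base is a point.

\begin{proposition}\label{prop:bu}
Let $W=2\alpha\bar\rho_H\oplus2\beta(\rho_H\otimes L)$, with $\alpha,\beta$ positive integers. There is an integer $c>0$ such that, for all sufficiently large powers of two $q$ and $m=q\dim W$, the class $\gamma(mL)$ is non-zero on $Q(qW\oplus3c\bar\rho)$.
\end{proposition}

\begin{proof}
We detect the class on the subspace $Q(qW\oplus2c\bar\rho)$, where all the representations are complex. Put $a=q\alpha$, $b=q\beta$ and $l=m/2=2^rb+(2^r-1)a$.

\emph{The coefficient ring.} Let $\mathcal E$ be Morava $E$-theory of height $r+1$ with residue field $\Ft$. Let $x_\chi$ be the Euler class of $\chi\otimes\mathbb C$, and put $t=x_L$ and $\Delta=\prod_{\chi\ne0}x_\chi$. The ring $\mathcal E^0(BE)$ is generated over $\mathcal E^0$ by the points $x_{\chi_i}$ of the formal group, subject to $[2](x_{\chi_i})=0$ \cite{hkr}. Let $\cO$ be its quotient by the condition
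\begin{equation}\label{eq:level}
[2](T)=\text{unit}\cdot\prod_\chi(T-x_\chi).
\end{equation}
By Drinfeld's theorem, $\cO$ is a complete regular local ring in which $x_{\chi_1},\dots,x_{\chi_{r+1}}$ are a regular system of parameters \cite[Prop.~4.3]{drinfeld}, \cite{strickland}. Its associated graded ring, for the maximal ideal $\mathfrak m$, is $R=\Ft[\chi_1,\dots,\chi_{r+1}]$. The leading form of $x_\chi$ is $\chi$.

The linear term of \eqref{eq:level} shows that $2$ is a unit multiple of $\Delta$ in $\cO$. After inverting $\Delta$, the $x_\chi$ are roots of $[2](T)$ with invertible differences, so \eqref{eq:level} holds automatically. Hence a power of $\Delta$ kills the kernel of $\mathcal E^0(BE)\to\cO$.

Define
\[
v_i=\prod_{\chi\in\chi_i+K_{i-1}}x_\chi,\qquad
y_i=\prod_{\chi\in L+K_i}x_\chi,\qquad
z_i=\prod_{\chi\in L+\chi_i+K_{i-1}}x_\chi,
\]
so that $y_0=t$ and $y_i=y_{i-1}z_i$ for $1\le i\le r$. In $\cO$ we have
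\begin{equation}\label{eq:add}
y_{i-1}=v_i+\varepsilon_iz_i\qquad\text{with $\varepsilon_i$ a unit.}
\end{equation}
Indeed, writing $+_{\mathcal E}$ for the formal group law, the series $\prod_{\chi\in K_{i-1}}(T+_{\mathcal E}x_\chi)-v_i$ has Weierstrass degree $|K_{i-1}|$. It vanishes at the distinct points $x_\chi$ with $\chi\in\chi_i+K_{i-1}$, so it is a unit times the product of the corresponding factors $T-x_\chi$. Now put $T=t$, and use that $t-x_\chi$ is a unit times $x_{L+\chi}$.

\emph{Reduction to an ideal.} The spheres in $Q(qW\oplus2c\bar\rho)$ have Euler classes
\[
(f_1,\dots,f_{r+1})=(v_1^{a+c},\dots,v_r^{a+c},y_r^{b+c}).
\]
These form a regular sequence in $\cO$, because their leading forms have no non-zero common root. We claim that the map from $\mathcal E^*(BE)/(f_1,\dots,f_i)$ to the Borel $\mathcal E$-cohomology of the product of the first $i$ spheres has kernel and cokernel killed by a power of $\Delta$ depending only on $r$. Suppose this holds for $i-1$. Since $f_i$ is injective on $\cO/(f_1,\dots,f_{i-1})$, its kernel on the cohomology of the first $i-1$ spheres is killed by such a power. The Gysin sequence then gives the claim for $i$.

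The image of $\gamma(mL)$ in $\mathcal E$-cohomology is $t^l$. So there is $C=C(r)$ such that
\begin{equation}\label{eq:member}
\gamma(mL)=0\quad\Longrightarrow\quad2^Ct^l\in(f_1,\dots,f_{r+1})\cO .
\end{equation}

\emph{A congruence.} Set $b_r=b$ and $b_{i-1}=2b_i+a$, so that $b_0=l$. Let $\mu=\prod_{i=1}^r\binom{a+b_i}{a}$. By Kummer's theorem, its $2$-adic valuation $h_0$ does not depend on $q$. Put
\[
h=h_0+C,\qquad d_i=4^{r-i}(h+1),\qquad c=2d_1,\qquad
I=(v_1^{a+2d_1},\dots,v_r^{a+2d_r},y_r^{b+d_r})\subset\cO.
\]
All the $f_i$ lie in $I$. Moreover $y_i^{b_i+d_i}\in I$ for every $i$. This follows by downward induction from
\[
y_{i-1}^{b_{i-1}+d_{i-1}}=y_{i-1}^{b_i+d_i}(v_i+\varepsilon_iz_i)^{a+b_i+3d_i}\in(v_i^{a+2d_i},y_i^{b_i+d_i}).
\]
Next use \eqref{eq:add} to expand
\[
y_{i-1}^{b_{i-1}+d_i}=y_{i-1}^{b_i+d_i}\sum_e\binom{a+b_i}{a+e}v_i^{a+e}(\varepsilon_iz_i)^{b_i-e}.
\]
The terms with $e\ge2d_i$ or $e\le-d_i$ lie in $I$. Since $q$ divides $a$ and $b_i$, the other terms with $e\ne0$ have coefficients divisible by $2^{h_0+1}$ once $q$ is large. The term $e=0$ is a unit times $\binom{a+b_i}{a}y_{i-1}^{d_i}v_i^ay_i^{b_i}$.

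Apply this for $i=1,\dots,r$ in turn. Writing $g=\prod_{i=1}^ry_{i-1}^{d_i}$, and $p$ for the $\mathfrak m$-adic order of $gt^l$, we obtain
\begin{equation}\label{eq:cong}
gt^l\equiv\text{unit}\cdot\mu\,g\,(v_1\cdots v_r)^ay_r^b\pmod{I+2^{h_0+1}\mathfrak m^p}.
\end{equation}

\emph{Leading forms.} Suppose that $2^Ct^l\in I$. Multiply \eqref{eq:cong} by $2^C$ and pass to leading forms in $R$, keeping the same letters. The leading forms of the generators of $I$ are a regular sequence, so they generate its ideal of leading forms. That ideal therefore contains $g(v_1\cdots v_r)^{a+h}y_r^{b+h}$. Cancelling within the regular sequence gives
\begin{equation}\label{eq:false}
g\in(v_1^{d_1+1},\dots,v_r^{d_r+1},y_r).
\end{equation}
In $R$ we have $y_i=y_{i-1}(y_{i-1}+v_i)$. Since $R$ is free over the polynomial subring $\Ft[v_1,\dots,v_r,t]$, relation \eqref{eq:false} holds in that subring.

Substitute $v_r=y_{r-1}$, which makes $y_r$ zero. The polynomial $y_{r-1}$ is monic in $t$, so we can cancel $y_{r-1}^{d_r}$. The result is \eqref{eq:false} with the last index removed. Repeating this step gives $1\in(t)$, a contradiction. By \eqref{eq:member}, $\gamma(mL)\ne0$.
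\end{proof}

\subsection{A moving symmetric structure}

With the base held fixed, Proposition~\ref{prop:bu} would give about $6N-3k$ features, where $k\approx N/2^r$. Moving the $k$ orbits around each other will force about $k$ more. In this subsection all maps are maps of Borel $E$-spectra.

Placing configurations side by side makes $\bigvee_kZ_k^{\eta_k}$ a homotopy commutative ring, and $\phi$ is multiplicative. Write $H^*(BE;\Ft)=R$, and keep the notation $t$ for the class of $L$. Let $v$ and $y$ be the mod~2 Euler classes of $\bar\rho_H$ and $\rho_H\otimes L$, so that $\Delta=vy$. Under the Thom isomorphism, $\phi$ induces the $R$-linear map
\[
\phi_*:R\otimes H_*(Z_k;\Ft)\to R[\Delta^{-1}],\qquad\omega\mapsto\langle e(\eta_k)^{-1},\omega\rangle,
\]
where $e(\eta_k)=\prod_{\chi\ne0}\bigl(\sum_iw_i(\zeta)\chi^{k-i}\bigr)^3$.

\begin{lemma}\label{lem:sphere}
Let $k>2^r$ be a power of two, and let $W_1=4k\bar\rho_H\oplus(8k-3)(\rho_H\otimes L)$. Fix positive integers $p$ and $c'$, and put $W=2pW_1$. For all sufficiently large powers of two $q$ there is a map
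\[
S^{qW}\longrightarrow\tau_{\le c'}\Sph\wedge Z_{4pkq}^{\eta_{4pkq}}
\]
whose composite with $\phi$ is induced by the inclusion $S^{qW}\subset S^{j\bar\rho}$.
\end{lemma}

\begin{proof}
\emph{Mod 2 coefficients.} Consider unordered configurations of $k$ points in a plane, where $k\ge2$ is any power of two. By Fuks's calculation \cite{fuks}, $w_{k-1}(\zeta)$ is non-zero there, while every product of two positive-degree classes vanishes in degree $k-1$. Choose a homology class on which $w_{k-1}$ equals $1$, and let $\omega_k$ be its image in $H_{k-1}(Z_k;\Ft)$. Then
\[
\phi_*\omega_k=\Delta^{-3k}\sum_{\chi\ne0}\chi^{1-k}.
\]
The polynomial $f(T)=\prod_{\chi\in K_r}(T+\chi)=\sum_{i=0}^rc_iT^{2^i}$ is additive. It vanishes on $K_r$, takes the value $y$ on $L+K_r$, and has derivative $v$. For $k>2^r$ put $\theta=\sum_ic_i\,(\omega_{k/2^i})^{2^i}$. Then
\[
\phi_*\theta=\Delta^{-3k}\sum_{\chi\ne0}f(\chi)\chi^{-k}
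=\Delta^{-3k}y\Bigl(\sum_{\chi\in L+K_r}\frac1\chi\Bigr)^k
=\Delta^{-3k}y\Bigl(\frac vy\Bigr)^k=\frac1{v^{2k}y^{4k-1}}.
\]
Thus $\theta$ is a map $S^{W_0}\to H\Ft\wedge Z_k^{\eta_k}$ lying over the inclusion, where $W_0=2k\bar\rho_H\oplus(4k-1)(\rho_H\otimes L)$.

\emph{Integer coefficients.} The Bockstein is a derivation, so it kills $\theta^2$. The integral Bockstein of $\theta^2$, twisted by $L$, therefore reduces to $t\theta^2$. Since $y/t$ is an Euler class, $y\theta^2$ also has an integral lift
\[
\theta_1:S^{W_1}\to H\Z\wedge Z_{2k}^{\eta_{2k}}.
\]
The composite of $\theta_1^{2p}$ with $\phi$ agrees with the inclusion modulo $2$. It agrees integrally as well, because in positive degrees $H^*(BE;\Z)$ injects into $H^*(BE;\Ft)$.

\emph{Higher stages.} For $i\ge1$, the map $\tau_{\le i}\Sph\to\tau_{\le i-1}\Sph$ is a square-zero extension by the finite group $\pi_i\Sph$ \cite[\S7.4.1]{lurie}. As $W$ is complex, the maps out of the spheres $S^{lW}$, $l\ge0$, form a commutative ring at each stage. The obstruction to lifting an element by one stage is a derivation with values in a group of bounded $2$-power exponent. So a sufficiently high $2$-power of $\theta_1^{2p}$ lifts to stage $c'$.

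The composite of this lift with $\phi$ differs from the inclusion by a nilpotent element of $2$-power order. By the binomial theorem, all sufficiently high $2$-powers of the two maps agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The fibrewise boundary maps $\Sigma^{-1}S^{\eta^{(i)}}\to S(\eta^{(i)})_+$ give a stable map $\Sigma^{-r-1}Z^\eta\to Q(\eta)_+$. Pulling back the Euler class, in its homotopy orbit form \eqref{eq:euler}, defines
\[
\res(\eta)\in\pi_0\bigl(\Sigma^{r+1}\DD(Z^\eta)\wedge S^{mL}\bigr)_{hE}.
\]
By naturality, $\res(\eta)=\phi^*\res(j\bar\rho)$.

Fix $k$, $p$ and $W$ as in Lemma~\ref{lem:sphere}. Take $c$ from Proposition~\ref{prop:bu}, put $c'=3c\dim\bar\rho$, and then let $q$ be a large power of two. Set $m=q\dim W$ and $W'=qW\oplus3c\bar\rho$, so that $\dim W'=m+c'$.

The fibre of $\DD Q(W')_+\to\Sigma^{r+1}S^{-W'}$ is built from suspensions of spheres $S^{-W''}$, in which $W''$ omits at least one summand $W'^{(i)}$. For large $q$ these all have $\dim W''<m$, and contribute nothing to $\pi_0$. So Proposition~\ref{prop:bu} gives $\res(W')\ne0$. By connectivity, this class stays non-zero after smashing with $\tau_{\le c'}\Sph$.

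Multiply the map of Lemma~\ref{lem:sphere} by $c$ copies of $S^{3\bar\rho}\simeq Z_1^{\eta_1}$. This gives a map $S^{W'}\to\tau_{\le c'}\Sph\wedge Z_{k'}^{\eta_{k'}}$ over the inclusion, with $k'=4pkq+c$. It pulls $\res(\eta_{k'})$ back to the non-zero image of $\res(W')$. Hence $\gamma(mL)\ne0$ on $Q(\eta_{k'})$.

We have $\dim W_1=2^r(2\kappa k-3)$. By Lemma~\ref{lem:test}, whenever $N\ge2^rk'+6$, a descriptor that is locally invertible on $M_N$ has more than
\[
m=\Bigl(\kappa-\frac3{2k}\Bigr)2^{r+2}pkq
\]
features. Fix $p_0$ and use only the finitely many values $p_0\le p<2p_0$. For every large $N$ we can choose $p$ and $q$ with $2^rk'+6\le N\le(1+2/p_0)2^{r+2}pkq$. Then $m/N\ge(\kappa-3/(2k))/(1+2/p_0)$, which exceeds $\kappa-\epsilon$ if $k$ and $p_0$ were chosen large enough.
\end{proof}

\section{Descriptors that attain the bound}\label{sec:upper}

The space $Z_k$ has homology up to degree about $2k$, but the cycles used above have dimension only about $k$. The main step towards the upper bound is to show that the higher cells cause no obstruction.

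\subsection{A graded ring}

By a \emph{graded ring} we mean an $\mathbb E_3$-algebra in non-negatively graded spectra whose term of weight zero is $\Sph$. Let $\BB$ be the threefold bar construction \cite[\S5.2.3]{lurie}. It takes values in graded $\mathbb E_3$-coalgebras, satisfies $(\BB\cA)_1=\Sigma^3\cA_1$, and commutes with symmetric monoidal functors that preserve colimits. We use bar--cobar duality: $\BB$ is an equivalence between graded rings and graded $\mathbb E_3$-coalgebras with $\Sph$ in weight zero \cite{burklund}.

Let $\cU$ be the graded ring for which $\BB\cU$ is the constant coalgebra, with $\Sph$ in every weight and identity maps as coproducts. Then $\cU_1=S^{-3}$.

\begin{lemma}\label{lem:ring}
Let $V$ be an oriented three-dimensional representation of a finite group $F$. There is a graded ring $\cR$ with an action of $F$, and an equivariant map $\cU\to\cR$ for the trivial action on $\cU$, with these properties.
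\begin{enumerate}
\item[(i)] In weight one the map is $\Sigma^{-3}a_V:S^{-3}\to\cR_1=S^{V-3}$.
\item[(ii)] After forgetting the action, multiplication by a generator of $\pi_0\cR_1$ identifies $\cR_0\to\cR_1\to\cR_2\to\cdots$ with $\Sph=\Sph\to\tau_{\le1}\Sph=\tau_{\le1}\Sph=\cdots$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work integrally and localize at the end. For a graded $\mathbb E_\infty$-ring $\cA$ with connective terms, let $G(\cA)=\prod_{k\ge1}\Omega^\infty\cA_k$ be the group-like $\mathbb E_\infty$-space of power series with constant term $1$. If $\cA_0=\Sph$, there is a natural map
\begin{equation}\label{eq:mc}
B^3G(\cA)\longrightarrow\operatorname{Map}(\cU,\cA).
\end{equation}

To construct it, we may assume by passing to a limit that $\cA$ has finitely many non-zero weights. Applying $\BB$ to $\Sph[G(\cA)]\to\bigoplus_k\cA_k$ gives a map of coalgebras $\Sph[B^3G(\cA)]\to\bigoplus_k(\BB\cA)_k$. The last sum is also a product, because the connectivity of its terms tends to infinity. A point of $B^3G(\cA)$ thus gives a group-like element. Its homogeneous components form a map from the constant graded coalgebra to $\BB\cA$, and bar--cobar duality turns this into a map $\cU\to\cA$.

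The weight-one part of \eqref{eq:mc}, a map $B^3G(\cA)\to\Omega^\infty\Sigma^3\cA_1$, is the threefold delooping of the linear term $G(\cA)\to\Omega^\infty\cA_1$. By naturality it suffices to check this for $\cA=\Sph\oplus\cA_1$. Among augmented $\mathbb E_\infty$-rings, this ring is the threefold loop object of $\Sph\oplus\Sigma^3\cA_1$, and $\BB$ is the threefold suspension. The assertion is then the suspension--loop adjunction.

Now consider graded real vector spaces, with the Koszul sign in the symmetry of the tensor product. Taking $K$-theory and truncating gives a graded $\mathbb E_\infty$-ring $\Lambda$ with $\Lambda_k=\tau_{\le1}ko\simeq\tau_{\le1}\Sph$ for all $k\ge0$. The group $BO(1)$ of real lines acts on $\Lambda$: a line $\ell$ acts in weight $k$ by tensoring with $\ell^{\otimes k}$. The exterior algebra is a symmetric monoidal functor from vector spaces under $\oplus$ to graded vector spaces under $\otimes$. It is $BO(1)$-equivariant, by the natural isomorphisms
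\[
{\textstyle\bigwedge^k}(\ell\otimes U)\cong\ell^{\otimes k}\otimes{\textstyle\bigwedge^k}U .
\]
Since $G(\Lambda)$ is group-like and $1$-truncated, this functor extends to an equivariant $\mathbb E_\infty$-section of $G(\Lambda)\to\Omega^\infty\Lambda_1$.

The identity component of the automorphism space of $\Lambda_1$ is $BO(1)$. As $V$ is oriented, we can therefore let $F$ act on $\Lambda$ through $BO(1)$ so that $\Lambda_1\simeq\tau_{\le1}S^{V-3}$ equivariantly. Define $\cR$ as the pullback
\[
\cR=\Lambda\times_{\Lambda_0\oplus\Lambda_1}(\Sph\oplus S^{V-3}).
\]
It satisfies (ii). The section pulls back to an equivariant $\mathbb E_\infty$-section of $G(\cR)\to\Omega^\infty S^{V-3}$. Delooping it and applying \eqref{eq:mc} gives an equivariant map
\[
S^V\to\Omega^\infty\Sigma^\infty S^V\to B^3G(\cR)\to\operatorname{Map}(\cU,\cR).
\]
The image of the fixed point $0\in S^V$ is an equivariant map satisfying (i).
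\end{proof}

\begin{lemma}\label{lem:slope}
Let $\cA$ be a graded ring and $u\in\pi_0\cA_1$. Suppose that $u:\cA_{k-1}\to\cA_k$ is an equivalence for all $k\ge1$ other than $2$, and that its cofibre $J$ for $k=2$ is $3$-connective. Then $(\BB\cA)_k$ is $2k$-connective.
\end{lemma}

\begin{proof}
There is a cofibre sequence of $\cA$-modules $J\to\cA/u\to\Sph$. The module $J$ is concentrated in weight two, so $\cA$ acts on it through the augmentation. Tensor the sequence over $\cA$ with $\Sph$. For the single bar construction $B=\Sph\otimes_\cA\Sph$ this gives
\[
B_0=\Sph,\qquad B_1=S^1,\qquad B_k\simeq\Sigma J\wedge B_{k-2}\quad(k\ge2).
\]
Hence $B_k$ is $(2k-1)$-connective. In weight $k$, the second bar construction is built from the spectra $\Sigma B_{k_1}\wedge\dots\wedge\Sigma B_{k_l}$ with $k_i\ge1$ and $\sum k_i=k$. It is therefore $2k$-connective, and by the same argument so is the third.
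\end{proof}

\subsection{The family with mirror symmetry}

\begin{proposition}\label{prop:compress}
For large $j$, the map $\DD\phi:S^{-j\bar\rho}\to\DD(Z_k^{\eta_k})$ factors through a Borel $E$-spectrum that is $(-\kappa2^rk)$-connective.
\end{proposition}

\begin{proof}
Write $E=F\times F'$ with $F$ of rank two. The sum $V$ of the three non-trivial characters of $F$ is oriented, so Lemma~\ref{lem:ring} applies to it. Let $\rho'=1\oplus\bar\rho'$ be the regular representation of $F'$, and put $V'=V\otimes\rho'$. Then $\bar\rho=V'\oplus\bar\rho'$ and $\dim V'=3\cdot2^{r-1}$.

Let $\Nm\cX=\cX^{\wedge F'}$ be the norm from spectra to genuine $F'$-spectra. It is symmetric monoidal, and $\Phi^{F'}\Nm$ is the identity \cite{hhr}. Applying it separately in each weight gives a map of graded rings $\Nm\cU\to\Nm\cR$. The underlying ring of $\Nm\cR$ satisfies the hypothesis of Lemma~\ref{lem:slope}, since the cofibre of $\Sph\to(\tau_{\le1}\Sph)^{\wedge F'}$ is $3$-connective.

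Every graded $\mathbb E_3$-coalgebra $\mathcal C$ has an iterated coproduct
\[
\mathcal C_k\to T_k(\mathcal C_1):=\operatorname{map}\bigl(\Conf_{k+},\mathcal C_1^{\wedge k}\bigr)^{hS_k}.
\]
This is a finite limit, because $S_k$ acts freely on $\Conf_k$. For a virtual representation $U$ we have $T_k(S^U)=\DD(Z_k^{-\zeta\otimes U})$. In weight one, the map $\BB\Nm\cU\to\BB\Nm\cR$ is $a_{V'}:S^{-3\bar\rho'}\to S^{V'-3\bar\rho'}$. So we have a commutative square of Borel $E$-spectra
\[
\begin{array}{ccc}
(\BB\Nm\cU)_k&\longrightarrow&\DD\bigl(Z_k^{3\zeta\otimes\bar\rho'}\bigr)\\[3pt]
\big\downarrow&&\big\downarrow\\[3pt]
(\BB\Nm\cR)_k&\longrightarrow&\DD\bigl(Z_k^{3\zeta\otimes\bar\rho'-\zeta\otimes V'}\bigr),
\end{array}
\]
whose right-hand arrow is induced by the zero section of $\zeta\otimes V'$. The lower left corner is $2k$-connective.

The top row is a map of genuine $F'$-spectra, on which $F$ acts trivially. On geometric fixed points it is the coproduct of $\BB\cU$, which is the unit $\Sph\to\DD Z_{k+}$. Choose a genuine $F'$-map $S^{-i\bar\rho'}\to(\BB\Nm\cU)_k$, for some large $i$, that induces the identity of $\Sph$ on geometric fixed points. Follow it by the top and right-hand arrows. The result is a genuine $E$-map
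\begin{equation}\label{eq:partial}
S^{-i\bar\rho'}\longrightarrow\DD\bigl(Z_k^{3\zeta\otimes\bar\rho'-\zeta\otimes V'}\bigr)
\end{equation}
that induces the unit on $\Phi^E$. As a Borel map, it factors through a $2k$-connective spectrum.

The order of $\zeta-k$ in $\widetilde{KO}(Z_k)$ is finite, and its $2$-part divides $4$ \cite{cckn}. Let $\tilde Z$ be the quotient of $\Conf_k$ by a Sylow $2$-subgroup of $S_k$. On $\tilde Z$ the order of $\zeta-k$ is a power of two, so $4\zeta$ is stably trivial there. Hence, as virtual bundles on $\tilde Z$,
\[
3\zeta\otimes\bar\rho'-\zeta\otimes V'+4kV'\cong3\zeta\otimes(\bar\rho'\oplus V')=\eta_k .
\]

Pull \eqref{eq:partial} back to $\tilde Z$, smash with $S^{-4kV'}$, and transfer to $Z_k$. The covering has odd degree, so the transfer of $1$ is a unit of $\pi^0(Z_k)_{(2)}$, and we divide by it. We obtain a genuine map $S^{-i\bar\rho'-4kV'}\to\DD(Z_k^{\eta_k})$ that induces the unit on $\Phi^E$. By Section~\ref{sec:conv}, its restriction to $S^{-j\bar\rho}$ is $\DD\phi$ for large $j$. It factors through a Borel spectrum of connectivity
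\[
2k-4k\dim V'=-(6\cdot2^r-2)k=-\kappa2^rk.\qedhere
\]
\end{proof}

\subsection{All pairs of environments}

\begin{proposition}\label{prop:embed}
If $m>\kappa N$, then $M_N$ embeds smoothly in $\R^m$.
\end{proposition}

\begin{proof}
\emph{Reduction to an Euler class.} The semialgebraic manifold $M_N$ is diffeomorphic to the interior of a compact manifold, and $2m\ge3(n+1)$. By Haefliger's theorem \cite{haefliger,skopenkov}, it suffices to find a map from ordered pairs of distinct points of $M_N$ to $S^{m-1}$ that is odd under exchange.

Let $\hat G=O(3)\wr C_2$ act on $Y=X\times X$, and let $L$ be the sign of the exchange $\sigma$. The action is free on the set $Y_0$ of pairs of non-congruent asymmetric environments. We need a nowhere zero section of $mL$ on $Y_0/\hat G$. This space has dimension $2n<2(m-1)$, and in that range the only obstruction is the stable cohomotopy Euler class $\gamma(mL)$ \cite{crabbjames}. The class vanishes on the double cover defined by $L$. The transfer of $1$ from that cover is $2$ plus a nilpotent element, so $\gamma(mL)$ has $2$-power order.

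\emph{Reduction to finite $2$-groups.} We follow Feshbach \cite{feshbach}. Write $O(3)=SO(3)\times\{\pm1\}$ and put $T=(O(2)\times\{\pm1\})\wr C_2$. Since $\hat G/T=\mathbb{RP}^2\times\mathbb{RP}^2$ has Euler characteristic one, the Becker--Gottlieb transfer shows that restriction to $Y_0/T$ is injective.

Replacing $O(2)$ by its dihedral $2$-subgroups gives an increasing sequence of finite $2$-groups $P_i\subset T$. The map $\operatorname{hocolim}Y_0/P_i\to Y_0/T$ is a mod~2 homology equivalence, because its fibre is the telescope of the doubling map of a torus. It thus induces an isomorphism on $2$-complete twisted cohomotopy. There is no $\lim^1$ term, as the groups are finitely generated over the $2$-adic integers. It is therefore enough to prove, for every finite $2$-group $P\subset\hat G$, that $\gamma(mL)=0$ on the set $Y^{\rm free}\supset Y_0$ where $P$ acts freely.

\emph{A filtration.} For an elementary abelian subgroup $A\le P$, let
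\[
\Gamma_A(Y)=\DD\bigl(Y/(Y\setminus Y^A)\bigr),
\]
where the quotient is a homotopy cofibre. This is the dual of the Thom spectrum of the normal bundle of $Y^A$. There is a cofibre sequence of Borel $P$-spectra
\begin{equation}\label{eq:cofibre}
\operatorname*{hocolim}_{A\ne1}\Gamma_A(Y)\longrightarrow\DD Y_+\longrightarrow\DD Y^{\rm free}_+ .
\end{equation}
By Poincar\'e duality, this amounts to saying that the proper map $\operatorname{hocolim}_{A\ne1}Y^A\to Y\setminus Y^{\rm free}$ is an isomorphism on Borel--Moore homology. Its fibres are the posets of non-trivial elementary abelian subgroups of non-trivial $2$-groups, and these are contractible \cite{quillen}.

Filtering \eqref{eq:cofibre} by rank builds $\DD Y^{\rm free}_+$ from the spectra $\St_A\wedge\Gamma_A(Y)$, with $A=1$ included and with larger subgroups appearing as quotients. Here $\St_A$ is a wedge of spheres of dimension $\operatorname{rank}A$. Its homology is the Steinberg module of $GL(A)$, which is projective at the prime $2$. The construction is natural for equivariant embeddings of $P$-manifolds.

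\emph{Pieces that do not contribute.} Call $A$ \emph{critical} if it is conjugate in $\hat G$ to $E=H\times\langle\sigma\rangle$, with $H$ acting diagonally. We claim that $\Gamma_A(Y)$ is $(-\kappa N)$-connective when $A$ is not critical. With mod~2 coefficients, $H_i\Gamma_A(Y)=H^{\rm BM}_{6N+i}(Y^A)$. So it suffices to stratify $Y^A$ by open cells of dimension at least $(6-\kappa)N=N/2^{r-1}$.

Let $H'\subset O(3)$ be elementary abelian. A point of $X^{H'}$ is a set of at least $N/|H'|$ points of $(\R^3\setminus\{0\})/H'$. Divide this quotient into open cones, each a cell of positive dimension. Unordered configurations of $l$ points in such a cell are stratified by their Fox--Neuwirth cells, which record the coincidences between coordinates in lexicographic order and have dimension at least $l$. Thus $X^{H'}$ is stratified by cells of dimension at least $N/|H'|$.

Assume that $Y^A\ne\emptyset$. If $A\subset O(3)\times O(3)$, then $Y^A=X^{H_1}\times X^{H_2}$, and $|H_1|,|H_2|\le2^r$ by Section~\ref{sec:mirror}. Otherwise $A$ contains a conjugate of $\sigma$. After conjugation, $A=H'\times\langle\sigma\rangle$ with $H'$ diagonal, and $Y^A=X^{H'}$. Unless $A$ is critical, $|H'|\le2^{r-1}$. In both cases the claim follows.

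This description also shows that critical subgroups are maximal among those with fixed points. They therefore give a quotient of $\DD Y^{\rm free}_+$. Since $m>\kappa N$, the other pieces contribute nothing to $\pi_0$, and the group containing $\gamma(mL)$ injects into
\begin{equation}\label{eq:top}
\bigoplus_{(A,Z)}\pi_0\bigl(\St_A\wedge\DD(Z^\eta)\wedge S^{mL}\bigr)_{hP_{A,Z}} .
\end{equation}
The sum is over $P$-orbits of pairs consisting of a critical $A$ and a component $Z$ of $Y^A$. The bundle $\eta$ is the normal bundle of $Z$, and $P_{A,Z}$ is the stabilizer of the pair.

\emph{Removing the normalizer.} Fix a pair, and conjugate so that $A=E$. The group $P_{E,Z}/E$ acts faithfully on $E$. For even $N$ this holds because $E$ is its own centralizer in $\hat G$. For odd $N$ the centralizer is generated by $E$ and the diagonal inversion. The inversion exchanges the numbers of atoms on the two halves of the third axis. These numbers are constant on $Z$ and have an odd sum, so the inversion does not preserve $Z$.

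The Steinberg module is consequently free over the $2$-group $P_{E,Z}/E$, and $\St_E$ is induced from $E$ as a Borel spectrum. It follows that the transfer from $P_{E,Z}$ to $E$ is injective on the corresponding summand of \eqref{eq:top}. We are left to show that $\gamma(mL)$ has zero image in
\begin{equation}\label{eq:last}
\pi_0\bigl(\St_E\wedge\DD(Z^\eta)\wedge S^{mL}\bigr)_{hE}.
\end{equation}

\emph{The critical pieces.} Embed $Y$ equivariantly in a multiple $\mathbb W$ of the regular representation of $P$. Let $\mathbb W_0\supset Y$ be the complement of the subspaces $\mathbb W^A$ for those $A$ with $Y^A=\emptyset$. The construction above applies to $\mathbb W_0$, and critical subgroups again give a quotient. By naturality, the class in \eqref{eq:last} comes from $\mathbb W_0$ along the map $\Gamma_E(\mathbb W_0)\to\DD(Z^\eta)$.

Adding regular representations to $\mathbb W$ makes $\mathbb W_0^E$ as highly connected as we wish. We may thus assume that $Z\to\mathbb W_0^E$ is null-homotopic. The map $\Gamma_E(\mathbb W_0)\to\DD(Z^\eta)$ then factors through $\DD\phi:S^{-j\bar\rho}\to\DD(Z^\eta)$, with $j$ as large as we wish.

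Write $Z=Z_k\times Z'$, where $Z_k$ records the free $H$-orbits and $Z'$ records the other $N'=N-2^rk$ atoms. The normal bundle is $\eta_k\times\eta'$, and $\phi$ is the smash product of the maps for the two factors. The orbits recorded by $Z'$ have at most $2^{r-1}$ atoms, so the cell count above shows that $\DD(Z'^{\eta'})$ is $(-\kappa N')$-connective. Together with Proposition~\ref{prop:compress}, this shows that $\DD\phi$ factors through a $(-\kappa N)$-connective Borel $E$-spectrum $\cX$. As $m>\kappa N$, we have $\pi_0(\St_E\wedge\cX\wedge S^{mL})_{hE}=0$. So the class in \eqref{eq:last} vanishes.
\end{proof}

\subsection{Smooth and polynomial features}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $f:M_N\to\R^m$ be an embedding with $m=\lfloor\kappa N\rfloor+1$.

For (b), take a locally finite partition of unity $(\psi_i)$ on $M_N$ with compact supports. Put $g=\sum\delta_i\psi_i$ with $\delta_i>0$. If the $\delta_i$ decrease fast enough, both $g$ and $gf$ extend by zero to smooth invariant functions on $X$. On $M_N$ we have $g>0$, so $f$ is a smooth function of $\bxi=(g,gf)$. Thus $\bxi$ is injective and has rank $n$ there.

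For (c), give $M_N$ the quotient of the Euclidean metric. Choose a compact manifold with boundary that is a neighbourhood of $K$, and rescale $f$ so that it strictly shortens tangent vectors there. Since $m>n$, the Nash--Kuiper theorem \cite{nash} gives a $C^1$ isometric embedding of this neighbourhood in $\R^m$. Pull it back to $\R^{3N}$ and cut it off away from the preimage of $K$. Approximate the result in $C^1$, on a large ball, by a polynomial map, and average over $O(3)\times S_N$. A close enough approximation is injective on $K$, and has $n$ singular values within $\epsilon$ of one.
\end{proof}

\section{Conclusions}

For asymmetric environments of many identical atoms, three requirements on a descriptor have the same cost to leading order: local invertibility, global invertibility, and nearly uniform sensitivity on every prescribed compact set. The cost is $6N$ features, less two for each orbit of the largest mirror group that $N$ neighbours can have. The parity of $N$ matters because an odd number of neighbours cannot be arranged with a centre of inversion.

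The singularities at symmetric structures were shown in Ref.~\cite{source} to be physically meaningful. Theorem~\ref{thm:main} shows that these structures also constrain the descriptor elsewhere. Below the threshold they force a loss of local invertibility at some asymmetric environment, and no change of basis, correlation order or training procedure prevents it.

Several questions remain. We have not estimated the lower-order term in (a). The descriptor in (b) separates asymmetric environments from all others, but is constant on the symmetric ones; we do not know whether separating those as well changes the constant. We also give no bound on the degree or correlation order of the polynomials in (c). Finding features of optimal length that can be evaluated efficiently is an open problem.

\end{document}
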